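# The Round Complexity of Fictitious Play in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds fictitious play needs to reach a fixed accuracy in a two-player zero-sum extensive-form game with $m$ leaves. Robinson's classical analysis gives a bound that is doubly exponential in $m$. We show that the answer is $\exp(m^{\Theta(1)})$. Accuracy $\varepsilon$ is always reached within $\exp(O(\sqrt m/\varepsilon))$ rounds, and there are games in which the duality gap exceeds an absolute constant for $\exp(m^{\Omega(1)})$ rounds. In these games every best response after the initial round is unique, so no tie-breaking rule helps.

We also determine the effect of depth. If the turn passes between the players at most $r$ times, then for every fixed $r$ the answer is $\exp(\Theta(\log^r m))$. In particular, two stages of simultaneous moves already make fictitious play superpolynomial. The upper bounds use the discrete Hilbert transform. The lower bounds turn a protocol for comparing two integers into a game in which following the protocol is a best response.

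## 1 Introduction

Suppose we want to train a program to play poker. One simple method keeps every earlier version of the program and trains each new version to do as well as possible against a random predecessor. How many versions do we need before their mixture is hard to exploit?

This method is *fictitious play* [Bro51]. It is attractive for game trees because a best response takes one pass over the tree, although there may be exponentially many strategies. Heinrich, Lanctot, and Silver [HLS15] showed how to run it directly on the tree, and their algorithm underlies neural fictitious self-play [HS16].

Its guarantee, however, comes from the normal form. Robinson [Rob51] proved convergence in zero-sum games, and her argument gives accuracy $\varepsilon$ after $(1/\varepsilon)^{O(N)}$ rounds when there are $N$ pure strategies [Sha58]. A tree with $m$ leaves can have $N=2^{\Theta(m)}$. By comparison, counterfactual regret minimization needs only $\mathrm{poly}(m)/\varepsilon^2$ rounds [ZJBP07]. This leaves open whether fictitious play is polynomial in the size of the tree, even at a fixed accuracy.

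**Our results.** We show that it is not, and we identify its growth at every fixed depth. Say that a game has *$r$ alternations* if, along each path from the root and ignoring chance, the player to move changes at most $r$ times.

**Theorem 1.1 (Main results, informal).** *Fix $0<\varepsilon\le1/150$. In zero-sum games with $m$ leaves, the worst-case number of rounds that fictitious play needs to reach duality gap $\varepsilon$ is $\exp(m^{\Theta(1)})$. For games with a fixed number $r\ge1$ of alternations, it is $\exp(\Theta(\log^r m))$.*

| Games | Previous upper bound | Our upper bound | Our lower bound, $\varepsilon=1/150$ |
|---|---|---|---|
| Two alternations | $(1/\varepsilon)^{2^{O(m)}}$ | $m^{O(\log m)/\varepsilon}$ | $m^{\Omega(\log m)}$ |
| $r$ alternations | $(1/\varepsilon)^{2^{O(m)}}$ | $\exp(O(\log m)^r/\varepsilon)$ | $\exp(\Omega_r(\log^r m))$ |
| Arbitrary depth | $(1/\varepsilon)^{2^{O(m)}}$ | $\exp(O(\sqrt m)/\varepsilon)$ | $\exp(m^{\Omega(1)})$ |

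**Setting.** Our games are finite, two-player and zero-sum, with perfect recall and chance moves. They have $m\ge2$ leaves and payoffs in $[-1,1]$. Write $u(x,y)$ for the first player's expected payoff under pure strategies $x,y$. We identify strategies that differ only at information sets excluded by the player's own earlier choices.

Given initial strategies $x_0,y_0$, fictitious play chooses
$$x_t\in\arg\max_x\sum_{s<t}u(x,y_s),\qquad y_t\in\arg\min_y\sum_{s<t}u(x_s,y).$$
The algorithm of [HLS15] with uniform averaging is realization-equivalent to this process. The duality gap of the empirical mixtures is $\mathrm{Gap}_t=G_t/t$, where
$$G_t=\max_x\sum_{s<t}u(x,y_s)-\min_y\sum_{s<t}u(x_s,y)\ge0 .$$
Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Theorem 1.2 (Upper bound).** *In a game with $m$ leaves and $r\ge1$ alternations, every run of fictitious play satisfies, for all $T\ge2$,*
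$$\mathrm{Gap}_T\le\frac{\min\{C\sqrt m,\ (C\log m)^r\}}{\log T}.$$

**Theorem 1.3 (Lower bound).** *For every sufficiently large $m$, there are a game with at most $m$ leaves and initial strategies such that, for all $1\le t\le\exp(m^c)$, both best responses are unique and $\mathrm{Gap}_t>1/150$.*

*For each fixed $r\ge1$, the same holds with $r$ alternations for all $1\le t\le\exp(c_r\log^r m)$, where $c_r>0$ depends only on $r$.*

We do not determine the best exponent $c\le1/2$, or the optimal dependence on $\varepsilon$.

**Why does depth matter?** For the gap to stay large, each new strategy must beat its predecessors on average over windows of every length. The game must therefore be able to tell which of two strategies came later. This is a communication problem, in which the players hold round numbers $t$ and $s$ and must compare them.

Interaction helps. With $r$ messages, comparing two $d$-bit integers takes roughly $d^{1/r}$ bits [MNSW98, SV08]. With no limit on the number of messages, it takes $O(\log d)$ bits [Nis93]. Setting $d=\log T$ and allowing $\log m$ bits suggests Theorem 1.1.

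The difficulty is that a best response need not follow any protocol. It may misreport its round number, and it may do so adaptively. We must make every such deviation unprofitable while keeping the payoffs bounded.

**Related work.** Daskalakis and Pan [DP14] refuted Karlin's conjectured $O(t^{-1/2})$ rate using adversarial tie-breaking. Wang [Wan25] obtained an $\Omega(t^{-1/3})$ gap without ties. Abernethy, Lazarsfeld, and Wibisono [ALW26] obtained arbitrarily slow polynomial rates with unique best responses. These results fix the game and let $t$ grow, whereas we fix the accuracy. Like Wang, we use cyclic phases to undo the progress of an inner game, and we use the first round to supply fixed offsets.

Other exponential lower bounds concern the time until an equilibrium action is played [BFH13], potential games [PPSC23], or the double oracle algorithm. For the last of these, Zhang and Sandholm [ZS24] treat extensive-form games under adversarial tie-breaking.

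Our upper bound uses a variant of the Hilbert-matrix coefficient that Fishelson and Mohri [FM26] introduced for online calibration. They observe that it is invariant under duality and bound it by $O(\log m)$ for $\ell_\infty^m$. Lemma 2.2 extends that bound to direct sums. Qiu [Qiu12] studies the growth of related constants in nested spaces. The search in Section 4.2 borrows backtracking from noisy binary search [FRPU94] and a weighting argument from search with lies [RMKWS80].

**Organization.** Section 2 proves Theorem 1.2. Section 3 introduces *ladders*, the building blocks of the lower bound, and two ways of combining them. Section 4 constructs long ladders in small games. Section 5 converts them into runs of fictitious play and proves Theorem 1.3.

## 2 An Upper Bound from the Hilbert Matrix

### 2.1 From Best Responses to a Harmonic Sum

**Lemma 2.1.** *Every run of fictitious play satisfies*
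$$G_T\log T\le2T+\sum_{\substack{0\le s,t\le T\\ s\ne t}}\frac{u(x_t,y_s)}{t-s}.\tag{1}$$

*Proof.* Put $B(t,s)=u(x_t,y_s)-u(x_s,y_t)$, and set $G_j=0$ for $j\le0$. The best-response property gives $G_t=\sum_{s<t}B(t,s)$, while $G_{t-k}\ge\sum_{s<t-k}B(t,s)$. Hence, for every $k\ge1$,
$$G_t-G_{t-k}\le\sum_{s=\max\{0,t-k\}}^{t-1}B(t,s).$$
Multiply by $1/(k(k+1))$ and sum over $k\ge1$ and $0\le t\le T$. Since $\sum_{k\ge j}1/(k(k+1))=1/j$, we obtain
$$\sum_{j=0}^{T-1}\frac{G_{T-j}}{j+1}\le\sum_{0\le s<t\le T}\frac{B(t,s)}{t-s}.$$
The right side is the sum in (1). Since $G_{T-j}\ge G_T-2j$, the left side is at least $G_T\log T-2T$. ∎

### 2.2 The Harmonic Sum of a Game Tree

We use two classical inequalities.

- *Hilbert's inequality* [HLP52]: real sequences satisfy $\bigl|\sum_{t\ne s}a_tb_s/(t-s)\bigr|\le\pi\|a\|_2\|b\|_2$.
- *The dyadic John–Nirenberg inequality* [JN61]: let $\phi$ be a real function on $\{0,\dots,2^k-1\}$ with mean $\bar\phi$. Suppose that on every dyadic interval its mean distance from some constant is at most $B$. Then $\exp(|\phi-\bar\phi|/(CB))$ has mean at most $2$.

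For a finite-dimensional normed space $E$, define
$$\gamma(E)=\sup\frac1T\sum_{\substack{0\le s,t<T\\ s\neq t}}\frac{\langle a_t,b_s\rangle}{t-s},$$
where the supremum is over $T\ge1$ and vectors $a_t,b_s$ in the unit balls of $E$ and $E^*$. Antisymmetry of the kernel gives $\gamma(E^*)=\gamma(E)$, and Hilbert's inequality gives $\gamma(\mathbb R)\le\pi$.

**Lemma 2.2 (Direct sums).** *Let $E=E_1\oplus\dots\oplus E_m$ have the norm $\max_i\|a^i\|_{E_i}$. If $\gamma(E_i)\le\gamma$ for all $i$, then $\gamma(E)\le C(1+\gamma)\log(2m)$.*

*Proof.* Take $a_0,\dots,a_{T-1}$ in the unit ball of $E$, extended by zero to all integers. At the cost of a factor of two, assume that $T$ is a power of two. Put
$$\phi_i(s)=\Bigl\|\sum_{t\ne s}\frac{a_t^i}{t-s}\Bigr\|_{E_i}.$$
We must bound the mean of $\max_i\phi_i$ on $\{0,\dots,T-1\}$. Each $\phi_i$ has mean at most $\gamma$.

Fix a dyadic interval $J$, and let $3J$ be the concentric interval of three times its length. The terms with $t\in3J$ contribute a vector whose norm has mean at most $3\gamma$ over $s\in J$. The remaining terms contribute a vector that varies over $J$ by at most $2|J|\sum_{k>|J|}k^{-2}\le2$.

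So John–Nirenberg applies with $B=3\gamma+2$, and $\exp((\phi_i-\gamma)/(CB))$ has mean at most $2$. Summing over $i$ and applying Jensen's inequality bounds the mean of $\max_i\phi_i$ by $\gamma+CB\log(2m)$. ∎

*Proof of Theorem 1.2.* Draw the outcome of every chance node in advance. This writes $u$ as an average of payoff functions of trees without chance, each with at most $m$ leaves and $r$ alternations. It suffices to bound the sum in (1) for one such tree.

**The bound in terms of size.** The pairs $(t,s)$ for which $(x_t,y_s)$ reaches a leaf $z$ form a rectangle $R_z\times C_z$. These rectangles partition $\{0,\dots,T\}^2$. By Hilbert's inequality and Cauchy–Schwarz, the sum is at most
$$\pi\sum_z\sqrt{|R_z||C_z|}\le\pi\sqrt m\,(T+1).$$

**The bound in terms of alternations.** Set $\gamma_0=\pi$ and $\gamma_r=C(1+\gamma_{r-1})\log(2m)$. We claim that the payoff can be written as $\langle a(x),b(y)\rangle$, with $a(x),b(y)$ in the unit balls of some $E,E^*$ satisfying $\gamma(E)\le\gamma_r$.

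For $r=0$, one player determines the payoff, and we take $E=\mathbb R$. For $r\ge1$, duality lets us assume that the second player moves first. Her opening moves select a subtree $i(y)$ among at most $m$ subtrees, each with $r-1$ alternations. Let $(E_i,a^i,b^i)$ represent these subtrees. Take $a(x)=(a^i(x))_i$, and let $b(y)$ equal $b^{i(y)}(y)$ in block $i(y)$ and zero elsewhere. Lemma 2.2 proves the claim.

The sum is therefore at most $\gamma_r(T+1)\le(C\log m)^r(T+1)$. Lemma 2.1 finishes the proof. ∎

## 3 Forms and Ladders

### 3.1 Games with a Referee

We describe each player's view of a game by a *form*. The empty form has one strategy. Any other form has a finite nonempty set of *announcements* $h$, a finite nonempty set of *signals* $g$ for each $h$, and a continuation form for each pair $(h,g)$.

A strategy $x=(h,(x^g)_g)$ consists of an announcement and a continuation strategy for every signal. A *history* is a complete sequence of announcements and signals. The *size* of a form is its number of histories. Its *depth* is the largest number of announcements in a history.

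A function of strategies is *linear* if, for each first announcement, it is a sum over $g$ of linear functions of $x^g$. On the empty form, every constant is linear.

Given a form for each player, a *refereed game* proceeds in stages. Each player who has not finished makes a private announcement. Chance, knowing the whole past, then sends each of them a private signal. When both have finished, a payoff is made.

This is an extensive-form game with perfect recall, whose number of leaves is at most the product of the two sizes. If both forms have depth at most $r$, then ordering the moves of successive stages as $12,21,12,\dots$ gives $r$ alternations.

A function $u(x,y)$ has *cost at most $M$* if it is the expected payoff of a refereed game with payoffs in $[-M,M]$.

**Lemma 3.1 (Rules for costs).**

1. *Cost is subadditive and absolutely homogeneous.*
2. *A linear function of one player's strategy, bounded by $M$ in absolute value, has cost at most $M$.*
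3. *A function has cost at most $M$ if and only if its restriction to each pair of first announcements does. A restriction that equals $v(x^g,y^{g'})$ costs no more than $v$.*

*Proof.* For (1), homogeneity is immediate. Represent a referee by the vector $p$ whose entry at a leaf is the product of the chance probabilities on its path. These vectors form a convex set, the sequence-form polytope of the chance player [vS96].

Suppose two games have vectors $p_i$ and leaf payoffs $|v_i|\le M_i$, and put $p=(M_1p_1+M_2p_2)/(M_1+M_2)$. At every leaf, $|p_1v_1+p_2v_2|\le(M_1+M_2)p$. So $p$, with suitable payoffs bounded by $M_1+M_2$, implements the sum.

For (2), we use induction on the depth and send the other player arbitrary signals. After the first announcement, the function is $\sum_g\phi_g(x^g)$. Let $\alpha_g$ and $\beta_g$ be the minimum and maximum of $\phi_g$. The continuations vary independently, so $\alpha=\sum_g\alpha_g$ and $\beta=\sum_g\beta_g$ lie in $[-M,M]$.

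If $\alpha=\beta$, pay this constant. Otherwise send $g$ with probability $p_g=(\beta_g-\alpha_g)/(\beta-\alpha)$ and continue with $\alpha+(\phi_g-\alpha_g)/p_g$. This function takes values in $[\alpha,\beta]$, and its expectation over $g$ is $\sum_g\phi_g$.

For (3), the referee sees both announcements before acting, and it may send the signals $g,g'$. ∎

### 3.2 Ladders

From now on, both players have the same form. A *schedule* is a sequence $(x_t)_{t\ge0}$ of strategies, which we intend both players to follow. A ladder makes the schedule a sequence of best responses whose cumulative payoff grows linearly, provided the players start with suitable initial scores.

For the recursion we keep three versions of the payoff, indexed by $o\in\{-1,0,1\}$. They correspond to the player acting before, together with, or after the opponent within a round.

**Definition 3.2.** A *ladder* of period $T$ and slope $w>0$ for a schedule consists of functions $u^o(x,y)$, linear in each argument, and linear functions $\xi^o(x)$. They must satisfy $u^{-o}(x,y)=-u^o(y,x)$ and, for each $o$, the following conditions.

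- **(L1)** For every $x$ and $0\le\tau\le T$, the *score* $Z_\tau(x)=\xi^o(x)+\sum_{s<\tau}u^o(x,x_s)$ is at most $w\tau$.
- **(L2)** For every $t\ge0$, equality holds when $x=x_t$ and $\tau=(t\bmod T)+\mathbf 1\{o=1\}$.
- **(L3)** The function $u^o(\cdot,x_s)$ is $T$-periodic in $s$. Its average $\rho^o$ over a period satisfies $|\rho^o|\le w$, and $|\xi^o|\le w(T-1)$.

The cost of a ladder is the largest cost of the three functions $u^o$.

Ladders can be scaled by positive constants. Ladders with the same schedule and period can be added, and their slopes add. For any schedule, $u^o=wo$ and $\xi^o=0$ give the *trivial ladder*, which has period $1$, slope $w$ and cost $w$.

### 3.3 Testing One Digit

Fix a base $q\ge8$, and put $K=q/(q-3)$. Let $Y$ be a power of $q$. Write each round number as
$$t=(aq+h)Y+b,\qquad a\ge0,\quad0\le h<q,\quad0\le b<Y,$$
and call the digit $h$ the *phase* of round $t$.

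Suppose we have an inner and an outer form, with schedules $x^{\rm in}$ and $x^{\rm out}$. In the combined form, a player announces a digit $h$ and receives a digit $g$. He continues in the inner form if $g=h$, and in the outer form otherwise. The combined schedule announces the true phase $h$ and continues with
$$x_t^h=x^{\rm in}_{aY+b},\qquad x_t^g=x^{\rm out}_a\quad(g\ne h).\tag{2}$$

We give two ways to build a ladder of period $T=XqY$ for this one schedule. In both, $x$ announces $h$, $y$ announces $h'$, and $o'=\operatorname{sgn}(h-h')$.

**Lemma 3.3 (Passive test).** *Let $v$ be an inner ladder of period $XY$ and $V$ an outer ladder of period $X$, both of slope $w$. Then*
$$u^o(x,y)=\begin{cases}v^o(x^h,y^h),&h'=h,\\ V^{o'}(x^{h'},y^h),&h'\ne h\end{cases}$$
*defines a ladder of period $T$ and slope $w$.*

*Proof.* Fix $x$, and let $N_{h'}(\tau)$ count the rounds $s<\tau$ of phase $h'$. For $h'\ne h$, put
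$$S_{h'}(\tau)=Y\xi_V^{o'}(x^{h'})+\sum_{s<\tau\text{ of phase }h'}V^{o'}(x^{h'},x_s^h).$$
If $N_{h'}(\tau)=iY+j$ with $0\le i<X$ and $0\le j\le Y$, this equals $(Y-j)Z^V_i(x^{h'})+jZ^V_{i+1}(x^{h'})$. Writing $w_V$ for the slope of $V$, we obtain
$$S_{h'}(\tau)\le w_V\,N_{h'}(\tau).\tag{3}$$
In the situation of (L2), we have $N_{h'}(\tau)=Y\bigl((a\bmod X)+\mathbf 1\{h>h'\}\bigr)$. So (3) is then an equality, by (L2) for $V$.

Take $\xi^o(x)=\xi_v^o(x^h)+Y\sum_{h'\ne h}\xi_V^{o'}(x^{h'})$. Then
$$Z_\tau(x)=Z^v_{N_h(\tau)}(x^h)+\sum_{h'\ne h}S_{h'}(\tau)\le w\tau .$$
In the situation of (L2), we have $N_h(\tau)=(a\bmod X)Y+b+\mathbf 1\{o=1\}$, so the first term attains its bound too.

The new average $\rho^o$ is a mean of $q$ old averages, and
$$|\xi^o|\le w(XY-1)+w(q-1)Y(X-1)\le w(T-1).$$
Linearity, periodicity and the relation between $u^o$ and $u^{-o}$ are inherited. ∎

The passive test adds no cost. However, when the announcements agree, it removes only one digit from the problem. The next test also removes all the higher digits. It reuses a short inner ladder, resetting it in the phase after each use.

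**Lemma 3.4 (Active test).** *Let $v$ be an inner ladder of period $Y$ and slope $w$, and $V$ an outer ladder of period $X$ and slope $Kw$. Put $\mu^o=\frac1Y\sum_{t<Y}\rho_v^o(x_t^{\rm in})$. Then*
$$u^o(x,y)=\begin{cases}
v^o(x^h,y^h),&h'=h,\\
-\rho_v^o(x^h)-3w+\mu^o/2,&h'\equiv h+1\pmod q,\\
\rho_v^{-o}(y^{h'})+3w+\mu^o/2,&h'\equiv h-1\pmod q,\\
V^{o'}(x^{h'},y^h),&\text{otherwise}
\end{cases}$$
*defines a ladder of period $T$ and slope $w$. In each of the two middle cases, the payoff is a linear function of one player's strategy, bounded by $5w$.*

*Proof.* Scale so that $w=1$. The identity
$$\rho_v^{-o}(x^{\rm in}_s)=-\frac1Y\sum_{t<Y}v^o(x^{\rm in}_t,x^{\rm in}_s)$$
shows that its left side is $Y$-periodic in $s$, with mean $\mu^{-o}=-\mu^o$. Periodicity and the relation between $u^o$ and $u^{-o}$ follow. The last assertion of the lemma holds because $|\rho_v^o|\le1$ and $|\mu^o|\le1$.

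Fix $x$ and $o$. Call the $q-3$ phases in the last case *far*. For a constant $\kappa_h$ chosen below, set
$$\xi^o(x)=\kappa_h+\xi_v^o(x^h)+\mathbf 1\{h=q-1\}\,Y\rho_v^o(x^h)+Y\sum_{h'\text{ far}}\xi_V^{o'}(x^{h'}).$$

**The inner ladder is reset.** Let $I(\tau)$ collect the terms of the score that involve $x^h$, and note that $Z^v_Y=Z^v_0+Y\rho_v^o$.

- After $j$ rounds of a phase $h$, we have $I=Z^v_j(x^h)\le j$.
- After $j$ rounds of a phase $h+1$, we have $I=(1-j/Y)Z^v_Y(x^h)+(j/Y)Z^v_0(x^h)\le Y-j$.
- At all other times, $I=Z^v_0(x^h)\le0$.

The extra term in $\xi^o$ makes this true for $h=q-1$ as well, when the run begins with a reset. Let $J(\tau)$ denote this upper bound on $I(\tau)$.

**No announcement gets ahead.** Let $D(\tau)$ be the sum, over rounds before $\tau$, of the remaining payments in the two middle cases. It depends on $x$ only through $h$. By (3),
$$Z_\tau(x)\le\tau+E(\tau),\qquad E(\tau)=\kappa_h+J(\tau)+D(\tau)+K\sum_{h'\text{ far}}N_{h'}(\tau)-\tau .$$
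Equality holds in the situation of (L2). The increment of $E$ in a round depends on its phase as follows, where $b$ is the position of the round within its phase.

| Phase | Increment of $E$ | Sign |
|---|---|---|
| $h$ | $0$ | zero |
| $h+1$ | $-5+\mu^o/2$ | negative |
| far | $3/(q-3)$ | positive |
| $h-1$ | $2+\mu^o/2+\rho_v^{-o}(x^{\rm in}_b)$ | positive |

Over one cycle of $q$ phases, the increments sum to
$$Y\bigl(-5+\mu^o/2+3+2+\mu^o/2-\mu^o\bigr)=0.$$
Thus $E$ is periodic, and we choose $\kappa_h$ so that it vanishes throughout phase $h$. Between two such phases, $E$ first decreases and then increases back to zero. Hence $-6Y\le E\le0$, which proves (L1) and (L2).

**The bounds in (L3).** The first three cases cancel when averaged over a period. So $\rho^o(x)=\frac1q\sum_{h'\text{ far}}\rho_V^{o'}(x^{h'})$, which is bounded by $(q-3)K/q=1$.

If $h=q-1$, then $E(0)=0$ and $\kappa_h=-Y$. Otherwise $|\kappa_h|=|E(0)|\le6Y$. In both cases,
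$$|\xi^o|\le(Y-1)+6Y+qY(X-1)\le T-1.\qquad∎$$

## 4 Long Ladders in Small Games

Every schedule below is built by repeating (2). It is therefore *digital*: each announcement of $x_t$ consists of base-$q$ digits of $t$, in positions determined by the preceding announcements and signals.

### 4.1 Warm-Up: Bounded Depth

**Proposition 4.1.** *Let $q\ge8$, $k\ge2$, $r\ge0$ and $0\le d<k^r$. There is a ladder of period $q^d$, slope $1$ and cost at most $5K^r$, on a form of depth at most $r$ and size at most $(kq^{k+1})^r$.*

*Proof.* We use induction on $r$. For $d=0$, take the trivial ladder on the empty form. Otherwise write $d=\sum_{i=1}^{\ell}(d_i+1)$, with $\ell\le k$ and $0\le d_i<k^{r-1}$. Let $V_i$ be the ladder that the induction hypothesis gives for $d_i$.

Start with the trivial ladder on the empty form. For $i=1,\dots,\ell$, apply Lemma 3.4 with the current ladder as the inner one and $KV_i$ as the outer one. The result has period $q^d$ and slope $1$.

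A strategy of the resulting form consists of digits $h_1,\dots,h_\ell$, together with a strategy in the form of $V_i$ for each pair $(i,g)$ with $g\ne h_i$. We get the same set of strategies by announcing all $\ell$ digits at once and using the pairs $(i,g)$ as signals. Linear functions remain linear. This new form has the required depth and size.

To bound the cost on the new form, fix the two announced vectors. If they agree, the payoff is the constant $o$. Otherwise, consider the largest $i$ at which they differ. The payoff is either a linear function of one player's strategy bounded by $5$, or $KV_i$ applied to one continuation of each player. Lemma 3.1 bounds the cost by $\max\{5,K\cdot5K^{r-1}\}=5K^r$. ∎

### 4.2 Unbounded Depth

With constant $q$ and $k$, Proposition 4.1 has size polynomial in $d$, but its cost bound $5K^r$ is unbounded. We now remove this loss.

**Proposition 4.2.** *Let $q=16$ and $d\ge1$. There is a ladder of period $q^d$, slope $1$ and cost at most $145$, on a form of size at most $(2d)^{192}$.*

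**Proof idea.** The two tests use the same schedule, so we can divide the slope between them. We test only a portion $\delta\approx1/\log d$ actively, which adds $O(\delta)$ to the cost. When the announcements differ, both tests discard all the lower digits. When they agree, only the active portion discards the higher digits. A high digit is thus abandoned gradually, like a candidate in a search with $O(\log d)$ lies. Such a search still ends in $O(\log d)$ steps.

*Proof.* Put $\delta=1/\log_2(2d)$.

**The search.** A *state* is a finite list of components $(e,\omega)$, each with an integer height $e\ge0$ and a weight $\omega>0$. Such a component asks for a ladder of period $q^e$ and slope $\omega$. The initial state is the single component $(d,1)$.

Before each step, we remove the components of height zero. If none remain, the search stops. Otherwise, let $e_{\min}$ and $e_{\max}$ be the smallest and largest remaining heights, and let $w_i$ be the total weight at heights at least $i$. Define
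$$\Phi=\sum_{i=1}^{e_{\max}}2^{w_i/\delta}.$$
Choose a median $j^*$, so that the terms with $i<j^*$ and those with $i>j^*$ each sum to at most $\Phi/2$. Put $j=\min\{j^*,e_{\min}\}$.

Mark weight $\delta$ as active, starting from the greatest height and splitting one component if necessary. If the total weight is less than $\delta$, mark all of it. The state has two children, obtained by transforming each component as follows.

| Component $(e,\omega)$ | Inner child | Outer child |
|---|---|---|
| passive | $(e-1,\omega)$ | $(e-j,\omega)$ |
| active | $(j-1,\omega)$ | $(e-j,K\omega)$ |

**Every path has at most $24/\delta$ steps.** In the inner child, the terms of $\Phi$ with $i<j$ are unchanged, and term $j$ disappears. For $i>j$, the weight $w_i$ becomes $(w_i-\delta)_+$ and moves to index $i-1$, so its term is halved or disappears. Since $j\le j^*$, the new potential is at most $\frac34\Phi$.

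In the outer child, the terms with $i\le j$ disappear. Every other term grows by a factor of at most $2^{K-1}=2^{3/13}<1.18$. If $j=j^*$, the new potential is again at most $\frac34\Phi$. Otherwise $j=e_{\min}$, and the new potential is at most $1.18\,\Phi$. Call this last kind of step a *retreat*.

The number of distinct positive heights starts at one. It increases only in inner steps, by at most one each time, and it decreases in every retreat. So if the search has not stopped after $n$ steps, at most $n/2$ of them were retreats. The initial potential is $d\,2^{1/\delta}\le2^{2/\delta}$, and hence
$$1\le\Phi\le2^{2/\delta}\,(1.18\cdot0.75)^{n/2}.$$
This gives $n<23/\delta$. Since $\delta\le1$, the search stops within $24/\delta$ steps.

**The ladders.** Consider a state of total weight $W$ from which the search stops within $n$ steps. We claim that there are a form of size at most $q^{2n}$, a single schedule, and the requested ladder for each component, with the following property: for each $o$, the sum of the functions $u^o$ over any subset of the components has cost at most $W+6\delta n$.

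We use induction on $n$. Components of height zero receive trivial ladders. These fit any schedule and add only their weight to the cost. If there are no other components, we use the empty form.

We may therefore assume that all heights are positive. Apply the claim to both children, and combine their schedules by (2) with $Y=q^{j-1}$. For a component of height $e$, put $X=q^{e-j}$, which is an integer because $j\le e_{\min}$. Use Lemma 3.3 if the component is passive and Lemma 3.4 if it is active. If a component was split, add its two ladders.

Fix a subset of the components and a pair of first announcements. The restricted payoff is a sum of ladders over a subset of the components of one child, all with the same superscript and the same continuations. If $h'\equiv h\pm1$, there is also a linear function of one player's strategy, bounded by $5\delta$. Each child has total weight at most $W+(K-1)\delta$. By Lemma 3.1, the cost is at most
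$$W+(K-1)\delta+6\delta(n-1)+5\delta\le W+6\delta n.$$
This proves the claim.

For the initial state, the cost is at most $1+6\cdot24=145$, and the size is at most $16^{48/\delta}=(2d)^{192}$. ∎

## 5 From Ladders to Fictitious Play

A ladder allows initial scores and ties. We now remove both.

**Proposition 5.1.** *Let $D,r\ge1$. Suppose that for every $0\le d\le D$ there is a ladder of period $q^d$, slope $1$ and cost at most $145$, with a digital schedule, on a form of depth at most $r$ and size at most $m_0$. Then there are a game with $r$ alternations and at most $(qDm_0)^C$ leaves, and initial strategies, such that for all $1\le t\le q^D$ both best responses are unique and $\mathrm{Gap}_t>1/150$.*

*Proof.* **Removing the initial scores.** List $q$ copies of each ladder, in increasing order of period, and call them *pieces*. Piece $p$ has period $T_p$ and starts at time $S_p=\sum_{p'<p}T_{p'}$. Write $u_p,\xi_p$ for its functions with $o=0$.

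We have $S_p\ge T_p-1$. By (L1) and (L3), $-(T_p-1)\le\xi_p\le0$. Thus, for every piece after the first,
$$\chi_p(x)=1+\xi_p(x)/S_p\in[0,1].$$

Let each player choose a piece as part of the first announcement and then follow its form. Define
$$U\bigl((p,x),(p',y)\bigr)=\begin{cases}u_p(x,y),&p=p',\\ \chi_p(x),&p>p',\\ -\chi_{p'}(y),&p<p'.\end{cases}$$
This function is antisymmetric, and Lemma 3.1 bounds its cost by $145$. Its form has depth at most $r$ and size at most $q(D+1)m_0$. Let $(z_t)$ run through one period of each piece in turn.

Consider the cumulative payoff of $(p,x)$ against $z_0,\dots,z_{t-1}$.

- Before piece $p$, it is $t\chi_p(x)\le t$.
- For $S_p\le t\le S_p+T_p$, it is $S_p+Z_{t-S_p}(x)\le t$.
- After piece $p$, it does not increase.

Together with (L2), this gives
$$\max_z\sum_{s<t}U(z,z_s)=\sum_{s<t}U(z_t,z_s)=t\qquad(0\le t\le q^D).\tag{4}$$

**A circuit for the schedule.** For a history $\sigma$ of the new form, let $z[\sigma]\in\{0,1\}$ indicate whether strategy $z$ is consistent with it. These indicators determine $z$. Because the schedules are digital, $z_t[\sigma]=1$ says that $t$ lies in a specified piece $p$ and that specified digits of $t-S_p$ have specified values.

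The binary digits of $t$ can be extracted by linear threshold tests, starting with the most significant one. Boolean gates are also threshold tests. So there are functions $f_1,\dots,f_L:\mathbb N\to\{\pm1\}$, with $L\le(qDm_0)^C$, such that:

- each $f_g(t)$ is the sign of an affine function of $t,f_1(t),\dots,f_{g-1}(t)$, whose value is never zero;
- for $t\le q^D$, each function $2z_t[\sigma]-1$ is one of the $f_g$.

We want to evaluate this circuit using only cumulative sums. Define a sign vector $\alpha(t)$ whose first coordinate $\alpha_*$ equals $1$ at $t=0$ and $-1$ afterwards. Its other coordinates, ordered by increasing $g$, are
$$\alpha_{g,k}(t)=f_g(t+k)\qquad(0\le k\le L+1-g).$$
For $t\ge1$,
$$t=\sum_{s<t}1,\qquad1=\sum_{s<t}\frac{1+\alpha_*(s)}2,\qquad f_g(t+k)=f_g(k)+\sum_{s<t}\bigl(\alpha_{g,k+1}(s)-\alpha_{g,k}(s)\bigr).$$

Number the coordinates $1,\dots,N$. By these identities, there are affine functions $\psi_i$ and $\psi_\sigma$ of a sign vector such that, for $1\le t\le q^D$,
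$$\alpha_i(t)\sum_{s<t}\psi_i(\alpha(s))>0,\qquad\sum_{s<t}\psi_\sigma(\alpha(s))=2z_t[\sigma]-1.\tag{5}$$
Here $\psi_1=-1$, and $\psi_i$ depends only on coordinates before $i$.

**Removing the ties.** Give each player $N$ new information sets with actions $\pm1$, none preceded by a move of that player. A strategy is now a pair $(z,\alpha)$. For small $\zeta>0$, put
$$P\bigl((z,\alpha),(z',\beta)\bigr)=\sum_{i=1}^N\zeta^i\alpha_i\psi_i(\beta)+\zeta^{N+1}\sum_\sigma z[\sigma]\psi_\sigma(\beta).$$
We use the antisymmetric payoff $U+P-P^{\mathsf T}$, where $P^{\mathsf T}$ exchanges the two arguments.

To implement it, begin with a hidden chance move. With probability $1/2$, play the game for $U$ with doubled payoffs. Otherwise, choose a uniformly random monomial of $P-P^{\mathsf T}$, evaluate it, and pay its value divided by the probability of choosing it.

Each monomial has at most one factor from each player. A factor $\alpha_i$ is evaluated at the corresponding new information set. A factor $z[\sigma]$ is evaluated by sending the signals of $\sigma$ until the player makes an inconsistent announcement or finishes.

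Each added branch has at most one alternation, perfect recall is preserved, and the game has at most $(qDm_0)^C$ leaves. For small $\zeta$, all payoffs lie in $[-290,290]$.

Start both players at $(z_0,\alpha(0))$. Let $1\le t\le q^D$, and suppose they have played $(z_s,\alpha(s))$ for all $s<t$. The cumulative payoff of $(z,\alpha)$ is a function of $z$ plus an affine function of $\alpha$. By (5), the function of $z$ is
$$\sum_{s<t}U(z,z_s)+\zeta^{N+1}\sum_\sigma z[\sigma]\bigl(2z_t[\sigma]-1\bigr).$$
The strategy $z_t$ maximizes the first sum by (4), and it is the only maximizer of the second.

The coefficient of $\alpha_i$ is $\zeta^i\sum_{s<t}\psi_i(\alpha(s))+O(\zeta^{i+1})$, because $\alpha_i$ enters $P^{\mathsf T}$ only with higher powers of $\zeta$. By (5), this coefficient has the sign $\alpha_i(t)$ when $\zeta$ is small. There are finitely many rounds, so one choice of $\zeta$ works for all of them.

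By induction, $(z_t,\alpha(t))$ is the unique best response of each player in every round $1\le t\le q^D$. By (4), the gaps in these rounds tend to $2$ as $\zeta\to0$. After dividing the payoffs by $290$, they exceed $1/150$ for small $\zeta$. ∎

*Proof of Theorem 1.3.* For arbitrary depth, use Proposition 4.2, with the trivial ladder for $d=0$. Proposition 5.1 gives a game with at most $(2D)^C$ leaves in which the conclusion holds for $16^D$ rounds. Taking the largest $D$ with $(2D)^C\le m$ gives $\exp(m^c)$ rounds.

For fixed $r$, take $q=3r+5$, so that $5K^r\le5(1+1/r)^r<14$. Apply Propositions 4.1 and 5.1 with $D=k^r-1$. The game has $r$ alternations and $\exp(O_r(k))$ leaves, and the conclusion holds for $q^{k^r-1}$ rounds. Taking $k=\Theta_r(\log m)$ completes the proof. ∎
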